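# Sharp Minimax Bounds for Risk-Aware Quantile Learning of Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment regime chosen for a favorable outcome quantile must often respect limits on side effects, which are themselves estimated. For two stages, Lei and Qu (2026) proved error bounds driven by a residual whose rate is at best $n^{-1/3}$. We determine the optimal bounds for any fixed number of stages. Our estimator maximizes a pessimistic quantile minus a multiple of the evidence against feasibility. Under the assumptions of Lei and Qu, it improves their best rate to $\sqrt{\log n/n}$. With known propensities and linear scores, the minimax expected sum of quantile shortfall and risk violation is $\{1+o(1)\}\sigma\sqrt{(1-\theta)\log n/n}$ for $\theta<1$, and of order $n^{-1/2}$ for $\theta=1$. Here $\sigma$ is the noise level of the risk estimates, and $\theta$ describes how fast the best quantile grows when the limits are relaxed. The estimator needs neither parameter. We also obtain the exact trade-off between shortfall and violation, and the minimax rate $n^{-\theta/2}$ for the absolute quantile error. A quadratic risk penalty is shown to be polynomially suboptimal. The upper bounds allow discrete outcomes.

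## 1. Introduction

### 1.1. Motivation

In long-term care, a good treatment strategy should protect the patients who respond worst while keeping adverse events at an acceptable level. This suggests maximizing a quantile of the outcome over dynamic treatment regimes (DTRs), subject to bounds on expected risk.

The best such regime usually lies on the boundary of the feasible set, where the data cannot settle whether it is feasible. Rejecting it may cost much efficacy, while accepting it may break a risk limit. In the main simulations of Lei and Qu (2026), for example, the constrained estimator met each limit in fewer than a quarter of the replications. We ask how small the two errors can be at the same time.

### 1.2. Literature Review

Quantile-optimal regimes without risk constraints were studied by Linn, Laber and Stefanski (2017), Luedtke and Chambaz (2017), Wang et al. (2018) and Xia, Zhang and Kong (2025). Lei and Qu (2026) added multicategory treatments and risk constraints, enforced by quadratic penalties with weights in $[\underline\mu_n,\overline\mu_n]$. Their main result, Theorem S.4, is stated in terms of
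$$\Delta_n=\overline\mu_ns_n^2+\underline\mu_n^{-1/2}+s_n+r_n .$$
Here $s_n\ge n^{-1/2}$ is the rate at which the constraints are estimated, and $r_n$ collects regularization and optimization errors. They bound an optimality-and-feasibility residual by $O_p(\Delta_n)$, the distance to the oracle set by $O_p(\Delta_n^{1/\gamma})$, and the quantile error by $O_p(\Delta_n^{\alpha/\gamma})$, where $\alpha$ is a margin exponent and $\gamma$ an error-bound exponent. For every choice of weights, $\Delta_n\ge s_n^{2/3}+r_n\ge n^{-1/3}$. Longer horizons and discrete outcomes are outside their theory.

The closest other work concerns mean outcomes. Sakaguchi (2021) gives high-probability bounds on regret and excess cost for DTRs under estimated budget constraints. Sun (2021) shows that no rule is both uniformly asymptotically optimal and uniformly asymptotically feasible. Our lower bound quantifies this conflict exactly for the quantile problem.

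Several of our tools come from elsewhere. We use betting e-values (Waudby-Smith and Ramdas, 2024), which Ryu et al. (2025) applied to unconstrained policy selection. Grünwald (2024) showed how e-values control the expected loss of data-dependent decisions. Potentials of the form $\exp(x^2)$ are familiar from parameter-free learning (McMahan and Orabona, 2014), and Jain et al. (2022) used betting to update Lagrange multipliers. Our asymmetric two-point argument follows Lepskii (1990) and Brown and Low (1996); see also Carmon and Hinder (2024).

### 1.3. Contribution

First, we replace $\Delta_n$ by at most $s_n\sqrt{\log(2+1/s_n)}+r_n$, for any fixed horizon. Second, we identify the minimax risk, including its leading constant, and attain it adaptively. Third, we show that retuning a quadratic risk penalty cannot reach this rate. Table 1 summarizes the comparison.

*Table 1. Rates for linear scores and known propensities, when $\theta=\max(1,\alpha)/\gamma\le1$. The last row uses a different penalty weight from the others.*

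| Error | Lei and Qu, at best | This article | Matching lower bound |
|---|---|---|---|
| Quantile shortfall | $n^{-\alpha/(3\gamma)}$ | $n^{-1/2}$ | not claimed |
| Residual | $n^{-1/3}$ | $\sigma\sqrt{(1-\theta)\log n/n}+O(n^{-1/2})$ | yes, with the constant if $\theta<1$ |
| Distance to oracle set | $n^{-1/(3\gamma)}$ | $(\log n/n)^{1/(2\gamma)}$ | up to the logarithm |
| Absolute quantile error | $n^{-\alpha/(3\gamma)}$ | $n^{-\max(1,\alpha)/(2\gamma)}$ | yes |

Section 2 defines the problem and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1. Notation and Setup

We observe $n$ independent copies of a trajectory $(X_t,A_t,Y_t,Z_t)_{t\le T}$. It consists of covariates $X_t$, treatments $A_t\in\{1,\dots,K\}$, efficacy outcomes $Y_t\in\mathbb R$ and risk attributes $Z_t\in[0,1]^M$. Let $H_t$ be the history before $A_t$. The utility is $U=\sum_t\{Y_t-\phi(Z_t)\}$ for a prespecified $\phi$. The $m$th burden is $\psi_m=\sum_tZ_t^{(m)}$, with tolerance $b_m\in(0,T)$.

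Treatments are coded by unit vectors $V_a\in\mathbb R^{K-1}$ with $\langle V_a,V_{a'}\rangle=-1/(K-1)$ for $a\ne a'$ (Zhang and Liu, 2014). A score $f=(f_1,\dots,f_T)$ in a class $\mathcal F$ assigns the treatment $d_{f_t}(H_t)=\arg\max_a\langle V_a,f_t(H_t)\rangle$, with ties going to the smallest label. We identify $f$ with its regime. Let $\operatorname{gap}_t(f)$ be the difference between the two largest of these inner products, and let $\rho(f,f')=\max_t\sup_h\|f_t(h)-f_t'(h)\|$.

Fix $\tau\in(0,1)$ and put $c_\tau=1-\tau$. For any regime $d$, possibly randomized, define
$$S(q,d)=P\{U(d)>q\},\qquad Q(d)=\sup\{q:S(q,d)\ge c_\tau\},\qquad \mathcal B_m(d)=E\,\psi_m(d).$$
The *violation* is $v(d)=\max_m[\mathcal B_m(d)-b_m]_+$. The oracle value is $q_\dagger=\sup\{Q(f):f\in\mathcal F,\ v(f)=0\}$, and $\mathcal F_\dagger$ is the set of feasible scores attaining it. The *shortfall* and the total loss are
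$$R(d)=[q_\dagger-Q(d)]_+,\qquad \mathcal L(d)=R(d)+v(d).$$
We write $\mathbb P_n$ for the sample mean, and $C,c$ for positive constants that do not depend on $n$. Estimators and suprema are assumed measurable. The utility is scaled so that the search interval for the quantile is $[0,1]$.

**Assumption 1 (Identification).** Consistency and sequential ignorability hold, and $\pi_t(a\mid H_t)=P(A_t=a\mid H_t)\ge\pi_{\min}>0$ for all $a$ and $t$.

Put $w=\pi_{\min}^{-T}$ and
$$I_f=\prod_t1\{A_t=d_{f_t}(H_t)\},\qquad W(f)=\frac{I_f}{\prod_t\pi_t(A_t\mid H_t)},\qquad \xi_m(f)=W(f)(\psi_m-b_m).$$
Weighting by $W(f)$ gives expectations under regime $f$ (Robins, 1986). Thus $EW(f)=1$, $S(q,f)=E\{W(f)1(U>q)\}$ and $E\xi_m(f)=\mathcal B_m(f)-b_m$. Also $W(f)\le w$ and $|\xi_m(f)|\le\Lambda:=wT$.

**Assumption 2 (One-sided crossing).** $Q(f)\in(0,1)$ for all $f\in\mathcal F$. For some $f^\dagger\in\mathcal F_\dagger$ and $c_0>0$,
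$$S(q,f^\dagger)\ge c_\tau+c_0(q_\dagger-q),\qquad 0\le q<q_\dagger .$$

This inequality holds whenever $P\{U(f^\dagger)\ge q_\dagger\}>c_\tau$. It therefore holds for finitely supported outcomes, unless $\tau$ is exactly a value of the oracle's distribution function.

**Assumption 3 (Growth).** For some $\theta\in[0,1]$ and $L\ge1$, all $f\in\mathcal F$ satisfy $Q(f)-q_\dagger\le L\,v(f)^\theta$, where $0^0=1$.

Assumption 3 is vacuous for $\theta=0$. Without risk constraints it holds with $\theta=1$.

### 2.2. Evidence-Penalized Quantile Learning

Let $\widehat S$ estimate $S$ with accuracy of order $s_n$. Define the *pessimistic quantile*
$$\widehat Q(f)=\inf_{q\in[0,1]}\Big\{q+s_n^{-1}[\widehat S(q,f)-c_\tau]_+^2\Big\}.$$
Lei and Qu maximize over the threshold, which can overstate the quantile of a regime with a flat survival function. Minimizing prevents this for all regimes at once.

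Let $\mathcal E(f)\ge0$ measure the evidence that $f$ is infeasible. For a weight $\lambda_n\ge s_n$ and an optimization error $\varepsilon_n\ge0$, the estimator is any $\widehat f\in\mathcal F$ with
$$\widehat Q(\widehat f)-\lambda_n\mathcal E(\widehat f)\ge\sup_{f\in\mathcal F}\{\widehat Q(f)-\lambda_n\mathcal E(f)\}-\varepsilon_n.\tag{1}$$
A bounded regularization term can be absorbed in $\varepsilon_n$.

### 2.3. Estimation

We use two penalties. The *exponential penalty* accepts any estimator $\widehat v\ge0$ of $v$:
$$\mathcal E(f)=\exp\{\widehat v(f)^2/s_n^2\}.\tag{2}$$

When propensities and tolerances are known, we take $\widehat S(q,f)=\mathbb P_n\{W(f)1(U>q)\}$ and use the *betting penalty*
$$\mathcal E(f)=\frac1M\sum_{m=1}^M\sum_{j=1}^{\lfloor\sqrt n\rfloor}\frac1{j(j+1)}\prod_{i=1}^n\{1+z_j\xi_{m,i}(f)\},\qquad z_j=\frac j{2\Lambda\sqrt n}.\tag{3}$$
Every factor is at least $1/2$, and has mean at most one if $f$ is feasible. By independence,
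$$E\,\mathcal E(f)\le1\quad\text{whenever }v(f)=0.\tag{4}$$
Hence the oracle pays an expected penalty of at most $\lambda_n$, even on the boundary of the feasible set.

## 3. Theory

***Relation to the Earlier Assumptions.*** The residual of Lei and Qu is
$$G(q,f)=[q_\dagger-q]_++\max\{[c_\tau-S(q,f)]_+,\ v(f)\}.$$
Written for $T$ stages, the population conditions of their Theorem S.4 are as follows.

**Condition LQ.**

(a) $\mathcal F$ is $\rho$-compact and contains a feasible score, and $\inf_fS(0,f)>c_\tau>\sup_fS(1,f)$.

(b) $P\{\operatorname{gap}_t(f)\le r\}\le Cr^\alpha$ and $P(|U-q|\le r)\le Cr$, for all $t$, $f\in\mathcal F$, $q\in[0,1]$ and $r>0$.

(c) $G(q,f)\ge c\{|q-q_\dagger|+\rho(f,\mathcal F_\dagger)\}^\gamma$ whenever the quantity in braces is sufficiently small.

(d) $S(q_\dagger-r,f)\ge c_\tau+cr$ and $S(q_\dagger+r,f)\le c_\tau-cr$, for all $f\in\mathcal F_\dagger$ and $0<r\le r_0$.

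Write $\bar\alpha=\max(1,\alpha)$.

**Proposition 1.** *Under Assumption 1 and Condition LQ, $\gamma\ge1$, and Assumptions 2 and 3 hold with $\theta=\min(1,\bar\alpha/\gamma)$. Moreover, every $f\in\mathcal F$ satisfies*
$$G\{Q(f),f\}=\mathcal L(f),\qquad \rho(f,\mathcal F_\dagger)\le C\mathcal L(f)^{1/\gamma},\qquad |Q(f)-q_\dagger|\le C\mathcal L(f)^{\bar\alpha/\gamma}.$$

***Error Bounds with Estimated Nuisances.*** Let
$$e_n=\sup_{q\in[0,1],\,f\in\mathcal F}\max\{|\widehat S(q,f)-S(q,f)|,\ |\widehat v(f)-v(f)|\}.$$

**Theorem 1.** *Suppose Assumptions 2 and 3 hold, $e_n=O_p(s_n)$ and $\varepsilon_n=O_p(\lambda_n)$. With penalty (2),*
$$R(\widehat f)=O_p(\lambda_n),\qquad v(\widehat f)=O_p\Big(s_n\sqrt{\log(2+s_n^\theta/\lambda_n)}\Big).$$

For a threshold shortfall of order $\lambda_n$, the direct violation bound of Lei and Qu is $s_n\lambda_n^{-1/2}$. Theorem 1 makes this price logarithmic, and it controls the true quantile of the fitted regime.

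**Corollary 1.** *Suppose Assumption 1 and Condition LQ hold, $e_n=O_p(s_n)$ and $\varepsilon_n=O_p(r_n)$, with $s_n,r_n\to0$. Use penalty (2) with $\lambda_n=s_n+r_n$, and put*
$$\Delta_n^*=s_n\sqrt{\log(2+s_n^{\theta-1})}+r_n,\qquad\theta=\min(1,\bar\alpha/\gamma).$$
*Then $\mathcal L(\widehat f)=O_p(\Delta_n^*)$, and*
$$|\widehat Q(\widehat f)-q_\dagger|+\rho(\widehat f,\mathcal F_\dagger)=O_p\{(\Delta_n^*)^{1/\gamma}\},\qquad |Q(\widehat f)-q_\dagger|=O_p\{(\Delta_n^*)^{\bar\alpha/\gamma}\}.$$

In proving their uniform empirical approximation lemma, Lei and Qu show that their smoothed estimators have $e_n=O_p(s_n)$. Corollary 1 therefore applies under exactly the hypotheses of their Theorem S.4(iii), with the same $s_n$.

*Remark 1.* Parts (i) and (ii) of their theorem do not assume crossing. To improve these parts, maximize $q-\lambda_n\exp(\widetilde v^2/s_n^2)$ over $(q,f)\in[0,1]\times\mathcal F$, where $\widetilde v=\max\{[c_\tau-\widehat S(q,f)]_+,\widehat v(f)\}$. Comparing the maximizer with $(q_\dagger,f^\dagger)$ gives
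$$q_\dagger-\widehat q+\lambda_n\exp(\widetilde v^2/s_n^2)\le\lambda_n\exp(e_n^2/s_n^2)+\varepsilon_n=O_p(\lambda_n).$$
Since $\widehat q-q_\dagger\le1$, its residual is $O_p\{\lambda_n+s_n\sqrt{\log(2+1/\lambda_n)}\}$.

The next lemma supplies $s_n$ for any $T$. Let $\mathcal H$ consist of the functions $W(f)1(U>q)$, $\xi_m(f)$ and $\xi_m(f)^2$, over all $f\in\mathcal F$, $m\le M$ and $q\in[-\infty,\infty)$. Put $e_n^0=\sup_{\varphi\in\mathcal H}|(\mathbb P_n-P)\varphi|$.

**Lemma 1.** *Under Assumption 1, $E(e_n^0)^2\le C_0s_n^2$ in each of the following cases.*

*(i) The scores are linear, meaning affine in a feature vector of fixed dimension, and $s_n=n^{-1/2}$.*

*(ii) The bound on $\operatorname{gap}_t$ in LQ(b) holds, and the covering numbers satisfy $\log N(\mathcal F,\rho,\epsilon)\le C\epsilon^{-p}$ for some $p>0$. Here $s_n$ equals $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-\alpha/(\alpha+p)}$ according as $p<\alpha$, $p=\alpha$ or $p>\alpha$.*

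For plug-in weighted estimators, the triangle inequality gives $e_n\le C(e_n^0+\Xi_n+\max_m|\widehat b_m-b_m|)$, where $\Xi_n$ is the sample mean absolute error of the inverse propensity product. Root-$n$ nuisance estimates thus give $s_n=n^{-1/2}$ in case (i) and when $p<\alpha$.

***Finite-Sample Bounds with a Sharp Constant.*** The betting penalty gives bounds in expectation.

**Theorem 2.** *Suppose Assumptions 1–3 hold, with known propensities and tolerances. Suppose also that $E(e_n^0)^2\le C_0s_n^2$ with $s_n\ge n^{-1/2}$, that $E\varepsilon_n\le\lambda_n$, and that $E\xi_m(f)^2\le\sigma^2$ for all $m$ and $f$, where $\sigma>0$. With penalty (3), the following hold for all $n\ge2$.*

*(i) $ER(\widehat f)\le C\lambda_n$ and $Ev(\widehat f)\le C(s_n+\sqrt{\log n/n})$.*

*(ii) If $s_n=n^{-1/2}$ and $\lambda_n=n^{-\beta}$ with $0\le\beta\le1/2$, then*
$$Ev(\widehat f)\le\sigma\sqrt{\frac{[2\beta-\theta]_+\log n}n}+\frac C{\sqrt n},\qquad E|Q(\widehat f)-q_\dagger|\le Cn^{-\beta}+L\{Ev(\widehat f)\}^\theta .$$

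*The constant $C$ depends only on $T,M,\pi_{\min},c_0,L,\theta,C_0,\sigma$ and $\beta$.*

The default choice $\lambda_n=s_n=n^{-1/2}$ uses none of $\theta,\sigma,L,c_0$. If $\theta=1$, it gives $E\mathcal L(\widehat f)+E|Q(\widehat f)-q_\dagger|=O(n^{-1/2})$.

*Remark 2.* The case $\theta=1$ is generic, by the calmness argument of Clarke (1976). If all tolerances are shifted by $x$, the oracle value is a bounded monotone function of $x$ wherever the problem is feasible. It is therefore differentiable at almost every such $x$, and Assumption 3 holds there with $\theta=1$ and some $L$.

***Minimax Optimality.*** Let $X$ be a baseline covariate, and let $\mathcal S=\{0\}\cup\{2^{-k}:k\ge0\}$. For $y\in\mathcal S$, define $f^y$ by $f_1^y=(X-y)(V_1-V_2)$ and $f_t^y=V_1$ for $t\ge2$. This regime starts with treatment 2 if $X<y$, and uses treatment 1 in all other cases. Put $\mathcal F_0=\{f^y:y\in\mathcal S\}$.

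Fix $M\ge1$, $\pi_{\min}\le1/K$, $c_0\le1/2$, $L\ge1$ and $0<\sigma\le\sqrt w\min(1/2,\,b_1,\,T-b_1)$. Let $\mathcal P_\theta$ be the set of laws that satisfy Assumptions 1–3 with these constants and have $E\xi_m(f)^2\le\sigma^2$ for all $m$ and $f$. Since $Q(f)-q_\dagger\le1$, these models grow as $\theta$ decreases. In the lower bounds, $\widehat d$ may use the true propensities and may be any randomized regime, inside or outside $\mathcal F$.

**Theorem 3.** *Let $\mathcal F$ be any class of linear scores containing $\mathcal F_0$.*

*(i) **Exact trade-off.** Let $\theta/2<\beta\le1/2$. If $\sup_{\mathcal P_1}ER(\widehat d)\le n^{-\beta+o(1)}$, then*
$$\sup_{\mathcal P_\theta}Ev(\widehat d)\ge\{1-o(1)\}\,\sigma\sqrt{\frac{(2\beta-\theta)\log n}n},\qquad\sup_{\mathcal P_\theta}P\{v(\widehat d)>0\}\to1 .$$
*If $\theta>0$, then also $\sup_{\mathcal P_\theta}E|Q(\widehat d)-q_\dagger|\ge c(\log n/n)^{\theta/2}$ for large $n$.*

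*(ii) **Minimax constant.** For $0\le\theta<1$,*
$$\inf_{\widehat d}\sup_{\mathcal P_\theta}E\mathcal L(\widehat d)=\{1+o(1)\}\,\sigma\sqrt{\frac{(1-\theta)\log n}n}.$$
*For $\theta=1$, the minimax risk is of order $n^{-1/2}$.*

*(iii) **Absolute error.** For $0<\theta\le1$, $\ \inf_{\widehat d}\sup_{\mathcal P_\theta}E|Q(\widehat d)-q_\dagger|\asymp n^{-\theta/2}$.*

*(iv) **Sharpness under Condition LQ.** Let $\alpha>0$, $\gamma\ge\bar\alpha$, $\theta=\bar\alpha/\gamma$ and $\mathcal F=\mathcal F_0$. Parts (i)–(iii) remain true when the models are restricted to laws satisfying Condition LQ, with suitable constants independent of $n$. Over the restricted model, every $\widehat f\in\mathcal F_0$ also has $\sup E\rho(\widehat f,\mathcal F_\dagger)\ge cn^{-1/(2\gamma)}$ for large $n$.*

Theorem 2 attains every point of the curve in (i). The default estimator attains (ii) for all $\theta$ and $\sigma$ simultaneously, and the choice $\beta=\theta/2$ attains (iii). For $0<\theta<1$, the default estimator has absolute error $O\{(\log n/n)^{\theta/2}\}$. By (i), no estimator with root-$n$ shortfall can remove this logarithm.

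The rate for richer classes is also sharp. Its exponent is familiar from set estimation (Mammen and Tsybakov, 1999).

**Proposition 2.** *Let $p>\alpha$. There is a class satisfying the entropy bound of Lemma 1(ii) for which the minimax value of $E\mathcal L$, over laws in $\mathcal P_\theta$ satisfying $P\{\operatorname{gap}_t(f)\le r\}\le r^\alpha$ for all $t,f,r$, is of order $n^{-\alpha/(\alpha+p)}$.*

***Suboptimality of Quadratic Penalties.*** A quadratic risk penalty loses a power of $n$ even when all quantiles are known.

**Proposition 3.** *Let $0<\theta<1$, $\mathcal F=\mathcal F_0$ and $\widehat v(f)=\max_m[\mathbb P_n\xi_m(f)]_+$. For any deterministic $\mu_n\ge0$, a maximizer $\widetilde f$ of $Q(f)-\mu_n\widehat v(f)^2$ satisfies $\sup_{\mathcal P_\theta}E\mathcal L(\widetilde f)\ge cn^{-1/(3-\theta)}$ for large $n$.*

## 4. Discussion

The cube-root residual of Lei and Qu is not intrinsic to risk-aware quantile learning. The unavoidable cost of estimated constraints is a factor of at most $\sqrt{\log n}$ over the parametric rate. When $\gamma>\bar\alpha$, their exponents enter the minimax residual only through the constant $\sqrt{1-\bar\alpha/\gamma}$.

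The results have several limits. The exact constant is established for known propensities; with estimated propensities we obtain rates in probability. The lower bounds concern worst-case expected loss and do not exclude faster convergence at a fixed law. Like the earlier theory, ours assumes approximate global maximization of a nonconvex criterion. We have not studied computation or numerical performance.

## 5. Significance Statement

When side effects are estimated from data, a nearly optimal treatment strategy cannot always be guaranteed to stay within a risk limit. We calculate how large the excess must be in the worst case, and give a method whose worst-case excess matches it in large samples.

## Supplementary Material

### A.1. A Basic Inequality

Let $\bar e_n=\sup_{q\in[0,1],f}|\widehat S(q,f)-S(q,f)|$ and
$$D_n=\frac{\bar e_n^2}{s_n}+\frac{\bar e_n}{c_0}+\frac{s_n}{4c_0^2}+\lambda_n\mathcal E(f^\dagger)+\varepsilon_n .$$

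**Lemma A.1.** *Under Assumptions 2 and 3, any solution of (1) satisfies*
$$R(\widehat f)\le D_n,\qquad\lambda_n\mathcal E(\widehat f)\le D_n+Lv(\widehat f)^\theta,\qquad q_\dagger-D_n\le\widehat Q(\widehat f)\le Q(\widehat f)+D_n .$$

*Proof.* If $Q(f)<q\le1$, then $S(q,f)<c_\tau$, so $[\widehat S(q,f)-c_\tau]_+\le\bar e_n$. Letting $q\downarrow Q(f)$ gives
$$\widehat Q(f)\le Q(f)+\bar e_n^2/s_n\qquad\text{for all }f.\tag{5}$$

For $0\le q<q_\dagger$, put $x=[c_0(q_\dagger-q)-\bar e_n]_+$. Then $q\ge q_\dagger-(x+\bar e_n)/c_0$, and $[\widehat S(q,f^\dagger)-c_\tau]_+\ge x$ by Assumption 2. Also $x^2/s_n-x/c_0\ge-s_n/(4c_0^2)$. Thresholds $q\ge q_\dagger$ contribute at least $q_\dagger$ to the infimum. Hence
$$\widehat Q(f^\dagger)\ge q_\dagger-\bar e_n/c_0-s_n/(4c_0^2).$$

Comparing $\widehat f$ with $f^\dagger$ in (1) now yields
$$\widehat Q(\widehat f)-\lambda_n\mathcal E(\widehat f)\ge q_\dagger-D_n+\bar e_n^2/s_n .$$
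Together with (5), this proves the third claim and shows that $q_\dagger-Q(\widehat f)+\lambda_n\mathcal E(\widehat f)\le D_n$. The first two claims follow from $\mathcal E\ge0$ and Assumption 3. ∎

### A.2. Proof of Proposition 1

*Step 1: Continuity.* If $\rho(f,f')\le\epsilon$, each inner product $\langle V_a,f_t\rangle$ moves by at most $\epsilon$. By LQ(b),
$$I_f=I_{f'}\text{ outside }\textstyle\bigcup_t\{\operatorname{gap}_t(f')\le2\epsilon\},\text{ an event of probability at most }C\epsilon^\alpha.\tag{6}$$
Thus $S(q,\cdot)$ and $\mathcal B_m$ change by at most $C\rho(f,f')^\alpha$. Also $S(\cdot,f)$ is Lipschitz on $[0,1]$, uniformly in $f$.

It follows from LQ(a) that $Q(f)\in(0,1)$ and $S\{Q(f),f\}=c_\tau$, whence $G\{Q(f),f\}=\mathcal L(f)$. Maximizing $q$ over the nonempty compact set $\{(q,f)\in[0,1]\times\mathcal F:S(q,f)\ge c_\tau,\ v(f)=0\}$ shows that $\mathcal F_\dagger$ is nonempty and compact.

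*Step 2: A global error bound.* We have $G(q_\dagger-r,f)=r$ for $f\in\mathcal F_\dagger$, so LQ(c) forces $\gamma\ge1$. The continuous function $G$ vanishes only on $\{q_\dagger\}\times\mathcal F_\dagger$. By compactness, LQ(c) extends to all of $[0,1]\times\mathcal F$ with a smaller constant. Taking $q=Q(f)$ gives
$$|Q(f)-q_\dagger|+\rho(f,\mathcal F_\dagger)\le C\mathcal L(f)^{1/\gamma}.$$

*Step 3: Quantiles.* By monotonicity of $S$, LQ(d) extends to all thresholds in $[0,1]$ with a smaller constant. This gives Assumption 2. If $f^*$ is an oracle nearest to $f$, it also gives
$$c|Q(f)-q_\dagger|\le|S\{Q(f),f^*\}-S\{Q(f),f\}|\le C\rho(f,f^*)^\alpha\le C\mathcal L(f)^{\alpha/\gamma}.$$
Use this bound if $\alpha>1$, and Step 2 otherwise, to obtain the exponent $\bar\alpha/\gamma$. Finally, $Q(f)>q_\dagger$ implies $\mathcal L(f)=v(f)\le T$, which yields Assumption 3. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

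Since $v(f^\dagger)=0$, we have $\mathcal E(f^\dagger)\le\exp(e_n^2/s_n^2)=O_p(1)$. Hence $D_n=O_p(\lambda_n)$, and Lemma A.1 bounds the shortfall.

Put $x=\widehat v(\widehat f)/s_n$, so that $v(\widehat f)\le s_nx+e_n$. We have $(x+e_n/s_n)^\theta\le(1+x)(1+e_n/s_n)$. Lemma A.1 therefore gives
$$\exp(x^2)\le\Big\{\frac{D_n}{\lambda_n}+L\Big(1+\frac{e_n}{s_n}\Big)\Big\}\Big(2+\frac{s_n^\theta}{\lambda_n}\Big)(1+x).$$
The factor in braces is $O_p(1)$. Taking logarithms, $x^2-x\le O_p(1)+\log(2+s_n^\theta/\lambda_n)$, which proves Theorem 1.

With $\lambda_n=s_n+r_n$, Theorem 1 gives $\mathcal L(\widehat f)=O_p(\Delta_n^*)$. The rest of Corollary 1 follows from Proposition 1 and the bound $|\widehat Q(\widehat f)-q_\dagger|\le D_n+|Q(\widehat f)-q_\dagger|$ from Lemma A.1. ∎

### A.4. Proof of Lemma 1

The argument is standard. Changing one observation changes $e_n^0$ by at most $C/n$, so the Efron–Stein inequality gives $\operatorname{Var}(e_n^0)\le C/n$. It suffices to bound $Ee_n^0$. Every member of $\mathcal H$ has the form $I_f1(U>q)g$, where $g$ is one of $2M+1$ fixed bounded functions.

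*Proof of (i).* The sets $\{I_f=1,\,U>q\}$ are Boolean combinations of a fixed number of half-spaces and treatment events. Hence $\mathcal H$ is a finite union of bounded VC-subgraph classes. For such a class the expected uniform deviation is at most $Cn^{-1/2}$, with $C$ depending only on the bound and the VC index (van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1).

*Proof of (ii).* For $\epsilon=2^{-k}$, group the scores by an $\epsilon$-net, and group the thresholds by the value of $\lfloor P(U\le q)/\epsilon^\alpha\rfloor$. By (6), this divides $\mathcal H$ into at most $\exp(C2^{kp})$ cells. The members of each cell agree outside an exceptional event of probability at most $C2^{-k\alpha}$. Let $\varphi_k$ be a fixed representative of the cell containing $\varphi$.

For $N$ uniformly bounded functions with second moments at most $V$, Bernstein's maximal inequality (van der Vaart, 1998, Lemma 19.33) states that
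$$E\max|(\mathbb P_n-P)\varphi|\le C\{\sqrt{V\log(2N)/n}+\log(2N)/n\}.$$
Let $k_n$ be the least $k$ with $2^{k(\alpha+p)}\ge n$. Apply the inequality to $\varphi_0$, to the increments $\varphi_k-\varphi_{k-1}$ for $k\le k_n$, and to the indicators of the exceptional events at level $k_n$. These indicators dominate $|\varphi-\varphi_{k_n}|$ up to a constant. At level $k$ we may take $V=C2^{-k\alpha}$ and $\log(2N)\le C2^{kp}$. Therefore
$$Ee_n^0\le Cn^{-1/2}\sum_{k=0}^{k_n}2^{k(p-\alpha)/2}+C2^{-k_n\alpha}\le Cs_n.\qquad∎$$

### A.5. Proof of Theorem 2

All losses are bounded, so we may assume that $n$ is large.

*Step 1: Shortfall and expected evidence.* By (4) and $\bar e_n\le e_n^0$, we have $ED_n\le C\lambda_n$. Put $\bar v=Ev(\widehat f)$. Lemma A.1 and Jensen's inequality give
$$ER(\widehat f)\le C\lambda_n,\qquad E\mathcal E(\widehat f)\le C+L\bar v^\theta/\lambda_n.\tag{7}$$
The absolute error bound follows from $|Q(f)-q_\dagger|\le R(f)+Lv(f)^\theta$.

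*Step 2: From evidence to violation.* For $|x|\le1/2$, $\log(1+x)\ge x-x^2/2-|x|^3$. Keeping one term of (3) shows that, for all $f,m,j$,
$$\log\{Mj(j+1)\mathcal E(f)\}\ge n\Big\{z_j\mathbb P_n\xi_m(f)-\frac{z_j^2}2\mathbb P_n\xi_m(f)^2-z_j^3\Lambda^3\Big\}.$$
Now $\mathbb P_n\xi_m(f)\ge\mathcal B_m(f)-b_m-e_n^0$, $\ \mathbb P_n\xi_m(f)^2\le\sigma^2+e_n^0$ and $z_j\le1$. Hence, simultaneously for all $f$,
$$v(f)\le2e_n^0+\frac{\sigma^2z_j}2+\Lambda^3z_j^2+\frac{\log[Mj(j+1)\{1+\mathcal E(f)\}]}{nz_j}.$$
Set $f=\widehat f$, take expectations, and use Jensen's inequality and (7). For every fixed $j\le\sqrt n$,
$$\bar v\le Cs_n+\frac{\sigma^2z_j}2+\Lambda^3z_j^2+\frac{\log\{Mj(j+1)\}+\log(C+L\bar v^\theta/\lambda_n)}{nz_j}.\tag{8}$$
Taking $j=\lceil\sqrt{\log n}\rceil$ and using $\bar v\le T$ and $\lambda_n\ge n^{-1/2}$ completes part (i).

*Step 3: The constant.* Let $\kappa=2\beta-\theta$. If $\kappa\le0$, take $j=1$ in (8). Then $x=\sqrt n\,\bar v$ satisfies $x\le C+C\log(C+Lx^\theta)$, so $x$ is bounded.

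If $\kappa>0$, part (i) gives $\bar v\le C\sqrt{\log n/n}$, and so
$$\log(C+L\bar v^\theta/\lambda_n)\le\tfrac\kappa2\log n+C\log\log n .$$
Take $j=\lceil2\Lambda\sqrt{\kappa\log n}/\sigma\rceil$. Then $z_j$ exceeds $\sigma^{-1}\sqrt{\kappa\log n/n}$ by an amount between $0$ and $Cn^{-1/2}$. The second and fourth terms of (8) are each at most $\frac\sigma2\sqrt{\kappa\log n/n}+Cn^{-1/2}$. The other two terms are $O(n^{-1/2})$. This proves part (ii). ∎

### A.6. Proof of Theorem 3

The upper bounds follow from Theorem 2 and Lemma 1(i). For the lower bounds we may assume $\theta>0$, because the models are nested and the case $\theta=0$ follows by letting $\theta\downarrow0$. Any $\bar\alpha\ge1$ may be used for parts (i)–(iii).

*Step 1: Two laws.* Put $\varrho=\sigma/\sqrt w$ and $\eta=\varrho2^{-\bar\alpha-1}$. Let $X$ have density proportional to $\operatorname{dist}(x,\mathcal S)^{\bar\alpha-1}$ on $[0,1]$. By scaling, $P(X<y)=y^{\bar\alpha}$ for $y\in\mathcal S$. At each stage, independently, assign treatment 1 with probability $\pi_{\min}$ and split the remaining probability equally. All other covariates, and all outcomes before stage $T$, are constant.

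Choose $h\in\mathcal S$ and $\delta>0$ such that $u=h^{\bar\alpha}$ satisfies $2\delta/\varrho\le u\le1/2$. Define
$$\Omega_1=\{A_1=\dots=A_T=1\},\qquad\Omega_2=\{X<h,\ A_1=2,\ A_2=\dots=A_T=1\}.$$
Given $X$ and the treatments, let $U$ have survival function $(1-q)(1+\eta q1_{\Omega_2})$ on $[0,1]$. Conditionally independently of $U$, let $\psi_1=b_1+\varrho\zeta$ with $\zeta\in\{-1,1\}$. The laws $P_-$ and $P_+$ are specified by the conditional mean of $\psi_1-b_1$:

| | On $\Omega_1$ | On $\Omega_2$ | Elsewhere |
|---|---|---|---|
| $P_-$ | $-\delta$ | $\delta(1-u)/u$ | $\varrho/2$ |
| $P_+$ | $0$ | $\delta(1-u)/u$ | $\varrho/2$ |

Set $\psi_m\equiv b_m$ for $m\ge2$.

These laws are realizable. The bound on $\sigma$ allows a constant $\sum_{t<T}Z_t^{(1)}\in[0,T-1]$ for which both values of $Z_T^{(1)}$ lie in $[0,1]$. Then $Y_T$ is chosen to produce $U$. Drawing the potential outcomes from these conditional laws, independently of the assigned treatments, gives Assumption 1. Also $E\xi_1(f)^2=\varrho^2EW(f)^2\le\varrho^2w=\sigma^2$.

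*Step 2: Losses of an arbitrary regime.* Let $x(d)\in[0,1]$ be the probability of $\Omega_2$ under $d$, divided by $u$. It is the same under both laws, and
$$S(q,d)=(1-q)\{1+\eta\,u\,x(d)\,q\}.$$
The corresponding density lies in $[1/2,3/2]$. Thus $Q(d)=\chi\{ux(d)\}$, where $\chi(z)$ solves $(1-\chi)(1+\eta z\chi)=c_\tau$. We have $\chi(0)=\tau$, $\chi\ge\tau$ and $1-\chi\ge2c_\tau/3$. Implicit differentiation gives
$$c_1:=\tfrac49\eta\tau(1-\tau)\le\chi'\le\eta/2 .$$

Under $P_-$, the score $f^h$ has $\mathcal B_1=b_1$ and $x=1$. It is therefore feasible and maximizes $Q$ over all regimes. Hence $P_-\in\mathcal P_1$, and
$$R(d)\ge c_1u\{1-x(d)\}\qquad\text{under }P_-.\tag{9}$$

Under $P_+$, every entry of the table is nonnegative. Feasibility thus forces $x=0$, the score $f^0$ is an oracle, and
$$v(d)\ge(1-u)\delta\,x(d),\qquad c_1ux(d)\le Q(d)-q_\dagger\le\eta ux(d)/2\qquad\text{under }P_+.\tag{10}$$

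For small $\delta$, call $h$ *matched* if it is the least element of $\mathcal S$ with $u\ge(2\delta/\varrho)^\theta$. This choice is admissible and has $u\asymp\delta^\theta$. By (10),
$$ux(d)\le2^{\bar\alpha}\{2\delta x(d)/\varrho\}^\theta\le2^{\bar\alpha+2}v(d)^\theta/\varrho\qquad\text{under }P_+.\tag{11}$$
So $Q(d)-q_\dagger\le v(d)^\theta$, and $P_+\in\mathcal P_\theta$. We use the matched $h$ for the rest of this proof.

*Step 3: The likelihood ratio.* For one observation, $\ell=\log(dP_+/dP_-)=-1_{\Omega_1}\log(1-\zeta\delta/\varrho)$. Since $P(\Omega_1)=1/w$, as $\delta\to0$,
$$E_+\ell=-\frac1{2w}\log\Big(1-\frac{\delta^2}{\varrho^2}\Big)=\{1+o(1)\}\frac{\delta^2}{2\sigma^2},\qquad E_+\ell^2=O(\delta^2).$$
Write $\widehat x=x(\widehat d)$, a statistic with values in $[0,1]$.

*Step 4: Proof of (i).* Fix $0<\kappa<\kappa'<2\beta-\theta$, and take $\delta=\sigma\sqrt{\kappa\log n/n}$. By (9) and the hypothesis, $E_-(1-\widehat x)\le n^{-\beta+\theta/2+o(1)}$. A change of measure gives
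$$E_+(1-\widehat x)\le n^{\kappa'/2}E_-(1-\widehat x)+P_+\Big(\sum_i\ell_i>\tfrac{\kappa'}2\log n\Big).$$
The first term tends to zero by the choice of $\kappa'$. The sum has mean $\{\kappa/2+o(1)\}\log n$ and variance $O(\log n)$, so the second term tends to zero by Chebyshev's inequality.

Thus $E_+\widehat x\to1$. By (10), $E_+v(\widehat d)\ge\{1-o(1)\}\delta$, $\ P_+\{v(\widehat d)>0\}\to1$ and $E_+|Q(\widehat d)-q_\dagger|\ge c\delta^\theta$. Letting $\kappa\uparrow2\beta-\theta$ proves (i).

*Step 5: Proofs of (ii) and (iii).* Let $\theta<1$. By the upper bound, any asymptotically minimax sequence has worst-case expected shortfall $O(\sqrt{\log n/n})$. Part (i) with $\beta=1/2$ then gives the lower bound in (ii).

Next let $\theta\in(0,1]$ and $\delta=\sigma/\sqrt n$. The Kullback–Leibler divergence between the samples tends to $1/2$. By Pinsker's inequality, every statistic $\varphi\in[0,1]$ satisfies
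$$E_-(1-\varphi)+E_+\varphi\ge1/3\qquad\text{for large }n.\tag{12}$$
Take $\varphi=\widehat x$. By (9) and (10), the expected absolute error is at least $c_1u/6\asymp n^{-\theta/2}$ under one of the laws, which proves (iii). If $\theta=1$, the same inequalities give $E\mathcal L\ge cn^{-1/2}$ under one of the laws, which completes (ii).

*Step 6: Proof of (iv).* We verify Condition LQ for both laws. The class $\mathcal F_0$ is compact, and $\rho(f^y,f^{y'})=\|V_1-V_2\|\,|y-y'|$. We have $\operatorname{gap}_1(f^y)\ge|X-y|$ and $P(|X-y|\le r)\le Cr^{\bar\alpha}$ for $y\in\mathcal S$. Later gaps are at least one. Together with the density bounds in Step 2, this proves LQ(a), (b) and (d).

For LQ(c), let $y_\dagger=h$ under $P_-$ and $y_\dagger=0$ under $P_+$. There are three cases with $y\ne y_\dagger$.

- If $y>h$, then $y\ge2h$. Under both laws, $v(f^y)\ge\frac\varrho2(y^{\bar\alpha}-u)\ge\varrho y^{\bar\alpha}/4$.
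- If $y<h$ under $P_-$, then $x(f^y)\le1/2$, so $R(f^y)\ge c_1h^{\bar\alpha}/2$ by (9).
- If $y\le h$ under $P_+$, then $y^{\bar\alpha}=ux(f^y)\le Cv(f^y)^\theta$ by (11).

Since $\gamma=\bar\alpha/\theta\ge\bar\alpha$, each case gives $|y-y_\dagger|^\gamma\le C\mathcal L(f^y)$. In particular, the oracle is unique.

Write $G=G(q,f^y)$, which is at most 2. The density bound gives $[q-Q(f^y)]_+\le2G$. Hence $\mathcal L(f^y)\le3G$ and $|q-q_\dagger|\le2G+G^\theta\le CG^{1/\gamma}$. This proves LQ(c), with constants independent of $n$.

Finally, apply (12) to $\varphi=1\{\widehat f=f^y\text{ for some }y\ge h\}$. Under one of the laws, $E\rho(\widehat f,\mathcal F_\dagger)\ge ch\asymp n^{-1/(2\gamma)}$. ∎

### A.7. Proof of Proposition 2

The upper bound is Theorem 2(i) with $\lambda_n=s_n$.

For the lower bound, let $X$ take the value $0$ or a value $(k,i)$, with $k\ge0$ and $1\le i\le N_k=\lceil2^{kp}\rceil$. Let $\mathcal F$ contain all scores with $f_1(0)=V_1-V_2$, $f_1(k,i)=\pm2^{-k}(V_1-V_2)$, and $f_t=V_1$ for $t\ge2$. Fixing the signs at all levels with $2^{-k}>\epsilon/4$ gives an $\epsilon$-net, so the entropy is $O(\epsilon^{-p})$.

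Take $k=k_n$ from Section A.4 and $u=2^{-k\alpha}\asymp n^{-\alpha/(\alpha+p)}$. Give each point $(k,i)$ mass $u/N_k\le1/n$, and put the remaining mass at $0$. The margin bound then holds. Let $\psi_m\equiv b_m$ for all $m$, and draw labels $a_i$ independently and uniformly from $\{1,2\}$. Generate treatments and utilities as in Section A.6, with
$$\Omega_2=\textstyle\bigcup_i\{X=(k,i),\ A_1=a_i,\ A_2=\dots=A_T=1\}.$$
For each choice of labels, the law lies in $\mathcal P_1$ and (9) holds.

Each point $(k,i)$ is absent from the sample with probability at least $(1-1/n)^n\ge1/4$. Its label is then independent of the data, and is missed with probability at least $1/2$. Averaging over the labels gives $E(1-\widehat x)\ge1/8$. So $ER(\widehat d)\ge c_1u/8$ for some choice of labels. ∎

### A.8. Proof of Proposition 3

Let $\nu=n^{-1/(3-\theta)}$, so that $n\nu^3=\nu^\theta$ and $\sqrt n\,\nu\to\infty$. We use the laws of Section A.6 and a small constant $\kappa>0$.

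*Case 1: $\mu_n\le\kappa n\nu$.* Take $P_+$ with $\delta=\nu$ and matched $h$. With probability tending to one, $\widehat v(f^h)\le2\delta$. The penalty at $f^h$ is then at most $4\kappa\nu^\theta$, which is at most $c_1u/2$ for small $\kappa$. Comparing $\widetilde f$ with $f^h$ gives $Q(\widetilde f)-q_\dagger\ge c_1u/2$. By (10), $x(\widetilde f)\ge c_1/\eta$, and so $v(\widetilde f)\ge c\nu$.

*Case 2: $\mu_n>\kappa n\nu$.* Take $P_-$ with $\delta=n^{-1/2}$, and let $h$ be the largest element of $\mathcal S$ with $u\le\kappa\nu/16$. This choice is admissible for large $n$. By the central limit theorem, $\sqrt n\,\mathbb P_n\xi_1(f^h)\Rightarrow N(0,\sigma^2)$. Since $f^0$ and $f^h$ differ only on $\{X<h\}$,
$$\mathbb P_n\xi_1(f^0)=\mathbb P_n\xi_1(f^h)-\delta+O_p(\sqrt{u/n}).$$
So with probability bounded away from zero, $\widehat v(f^h)\in[\delta/4,\delta/2]$ and $\widehat v(f^0)=0$. On this event the penalty at $f^h$ is at least $\kappa\nu/16\ge u>Q(f^h)-Q(f^0)$, so $\widetilde f\ne f^h$. The first two cases in Step 6 of Section A.6 do not use matching, and they give $\mathcal L(\widetilde f)\ge cu\asymp\nu$. ∎
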